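# A short proof of the error bound for one-dimensional P-algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Calvin and Žilinskas estimated the error of two one-dimensional P-algorithms with a fixed parameter $\epsilon>0$, one based on the Wiener process and the other on a smooth process. We give a short self-contained proof for both algorithms, based on the pigeonhole principle. For a continuous objective function with global characteristic $\Gamma\le1$ and local characteristic $\Lambda$ of exponent $\alpha>0$, the error satisfies $\limsup n^\alpha\Delta_n\le\Lambda\Gamma^\alpha$. For $\alpha\ge2$ this improves the published bound $4\Lambda\Gamma^2$ by a factor of at least four. For each $\alpha<2$ an example shows that the published bound can fail, and that $\Gamma^\alpha$ is the correct power.

**Keywords:** global optimization, P-algorithm, convergence rate.

## 1. Introduction

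A P-algorithm evaluates the objective function where, according to a statistical model, an improvement of the best known value by $\epsilon$ is most probable. The version based on the Wiener process goes back to Kushner (1964), and a version based on a smooth process was constructed in Calvin and Žilinskas (1999). Both are deterministic rules for dividing intervals, so they can be studied for an individual objective function. This was done in Calvin and Žilinskas (2000), referred to below as CZ. Their main result, Theorem 3.1, bounds the asymptotic error in terms of a local and a global characteristic of the function. Later studies, such as Calvin (2011) and Calvin, Hefter and Herzwurm (2017), concern modified algorithms, and we know of no other proof of this theorem.

The proof in CZ uses four asymptotic statements:

- the trial points become dense;
- the divisions approach bisections;
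- the ratio of the largest to the smallest criterion value tends to two;
- the sum of the criterion values tends to an integral.

The first three are taken as known or referred to earlier work, and the two models are treated separately.

The proof in the present paper needs none of these statements as input. We select one small subinterval by the pigeonhole principle and look at the step which created it. This gives a single inequality, valid for both models. A crude estimate of its right-hand side proves convergence, and a second estimate gives the constant.

The ingredients have precedents. The two characteristics, and the idea that a division costs a factor of two, are from CZ. Going back to the step at which a subinterval was created is a device used, for a different algorithm, in Calvin, Hefter and Herzwurm (2017). Bounding the largest gap by the smallest one is the standard argument for greedy packing, Gonzalez (1985); Pronzato and Zhigljavsky (2021). Counting subintervals by an integral is familiar from the analysis of subdivision methods, Burr, Krahmer and Yap (2009). No result of these papers is used in our proofs.

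The constant printed in CZ needs a correction when the local exponent is less than two. Section 3 proves a bound for every positive exponent, which implies the printed one for all exponents of at least two. Section 4 shows that for each smaller exponent the printed statement is false.

## 2. The two P-algorithms

Let $f$ be continuous on $[0,1]$, with minimal value $M$ attained at $x^*$. Fix $\epsilon>0$ and put

$$g(x)=1+\frac{f(x)-M}{\epsilon}.$$

For $\beta>0$ the *global characteristic* of $f$ is

$$\Gamma_\beta(\epsilon)=\int_0^1 g(x)^{-\beta}\,dx\in(0,1]. \tag{2.1}$$

The function has *local characteristic* $\Lambda(f)\in(0,\infty)$ with exponent $\alpha>0$ at $x^*$ if

$$\lim_{m\to\infty}m^\alpha\sup_{x\in[0,1],\ |x-x^*|\le1/m}\bigl(f(x)-M\bigr)=\Lambda(f), \tag{2.2}$$

where $m$ runs through the integers.

At *stage* $n$ the function has been evaluated at $n+1$ trial points, including $0$ and $1$, which divide $[0,1]$ into $n$ closed subintervals. The search may start from $\{0,1\}$ or from any larger finite set. Let $M_n$ be the least value observed at stage $n$, and let $\Delta_n=M_n-M$ be the error. The *height* of a trial point $u$ at stage $n$ is

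$$1+\frac{f(u)-M_n}{\epsilon}=g(u)-\frac{\Delta_n}{\epsilon}\in[1,g(u)]. \tag{2.3}$$

A subinterval $I$ of length $|I|$, whose left and right endpoints have heights $a$ and $b$, receives the criterion value $s(I)$ given in the table. The algorithm selects a subinterval with the largest criterion value, breaking ties arbitrarily. The new trial point divides it in the indicated ratio.

| Model | $\beta$ | $s(I)$ | left part : right part |
|---|---|---|---|
| Wiener | $2$ | $\lvert I\rvert/(ab)$ | $a:b$ |
| smooth | $1/2$ | $2\lvert I\rvert/(\sqrt a+\sqrt b)$ | $\sqrt a:\sqrt b$ |

These are the procedures of Section 3 of CZ, with the criteria multiplied by the constants $\epsilon^2$ and $2\sqrt\epsilon$, respectively. From now on $\beta$ has the value shown in the table, and $\Gamma=\Gamma_\beta(\epsilon)$.

## 3. Asymptotic error bound

**THEOREM 3.1** *Let $f$ be continuous on $[0,1]$ and let $\epsilon>0$ be fixed. Under either algorithm the longest subinterval of stage $n$ has length $O(1/n)$, and $\Delta_n\downarrow0$. If, in addition, $f$ has local characteristic $\Lambda(f)$ with exponent $\alpha$ at a global minimizer $x^*$, then*

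$$\limsup_{n\to\infty}n^\alpha\Delta_n\le\Lambda(f)\,\Gamma_\beta(\epsilon)^\alpha, \tag{3.1}$$

*where $\beta=2$ for the Wiener model and $\beta=1/2$ for the smooth model.*

The bound stated in CZ, for a unique global minimizer, is

$$\limsup_{n\to\infty}n^\alpha\Delta_n\le4\Lambda(f)\,\Gamma_\beta(\epsilon)^2. \tag{3.2}$$

Since $\Gamma\le1$, it follows from (3.1) for every $\alpha\ge2$, and also for $\alpha<2$ if $\Gamma^{2-\alpha}\ge1/4$. The discrepancy arises in formulas (3.12) and (3.14) of CZ, where $(2\Gamma)^2$ is written although the argument gives $(2\Gamma)^\alpha$. For every $\alpha$, (3.1) is smaller by the factor $2^\alpha$ than the bound so corrected.

**Proof.** Let $p(I)$ and $q(I)$ be the smaller and the larger of the endpoint heights $a,b$ of a subinterval $I$. If $I$ is divided, its left part has length $s(I)\,a/(a^{-1}+b^{-1})$ for the Wiener model and $s(I)\sqrt a/2$ for the smooth model. For the right part, interchange $a$ and $b$. Hence, for both models and for either part $J$,

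$$|I|\le q(I)^\beta s(I),\qquad |J|\ge\tfrac12\,p(I)^\beta s(I). \tag{3.3}$$

By (2.1), one of the $n$ subintervals of stage $n$, say $J$, satisfies $\int_Jg^{-\beta}\le\Gamma/n$. By the mean value theorem, $|J|\le g(z)^\beta\,\Gamma/n$ for some $z\in J$. For large $n$ it is too short to be an initial subinterval, so it was created by dividing a subinterval $I$ of some stage $k<n$. At that stage $I$ had the largest criterion value. Evaluating $s,p,q$ at stage $k$ and using (3.3), we obtain for every subinterval $K$ of stage $k$

$$|K|\le q(K)^\beta s(I)\le2\left(\frac{q(K)}{p(I)}\right)^{\beta}|J|\le\frac{2\Gamma}{n}\left(q(K)\,\frac{g(z)}{p(I)}\right)^{\beta}. \tag{3.4}$$

Since all heights lie between $1$ and $\max g$, this shows that the subintervals of stage $k$, and hence those of stage $n$, have length at most $h_n=2(\max g)^{2\beta}/n$. By uniform continuity,

$$\eta_n=\max_{|x-y|\le h_n}|g(x)-g(y)|\to0.$$

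Now let $K$ contain $x^*$. Since $g(x^*)=1$, we have $g\le1+\eta_n$ at the endpoints of $K$. Thus

$$q(K)\le1+\eta_n,\qquad\Delta_n\le\Delta_k\le\epsilon\eta_n,$$

and in particular $\Delta_n\downarrow0$. If $u$ is an endpoint of $I$ of height $p(I)$, then by (2.3)

$$g(z)\le g(u)+\eta_n=p(I)+\Delta_k/\epsilon+\eta_n\le(1+2\eta_n)\,p(I).$$

Substitution in (3.4) gives $|K|\le2r_n$, where $r_n=(1+2\eta_n)^{2\beta}\,\Gamma/n$. The nearer endpoint of $K$ is therefore a trial point within $r_n$ of $x^*$. Applying (2.2) with $m=\lfloor1/r_n\rfloor\sim n/\Gamma$, we get $\Delta_n\le(\Lambda(f)+o(1))(\Gamma/n)^\alpha$, which is (3.1). ■

The statistical model enters the proof only through (3.3). The theorem therefore holds for any rule that divides a subinterval of largest criterion value and satisfies these two inequalities for some $\beta>0$.

## 4. Dependence on the global characteristic

This section is not needed for Theorem 3.1. It shows that the power of $\Gamma$ in (3.1) cannot be increased, so that (3.2) cannot hold in general for $\alpha<2$.

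**THEOREM 4.1** *Consider either algorithm, started from $\{0,1\}$, and let $\epsilon,\alpha,\delta>0$. There is a continuous function $f$ with a unique global minimizer, having a local characteristic with exponent $\alpha$ there, such that $\Gamma<\delta$ and*

$$\limsup_{n\to\infty}n^\alpha\Delta_n\ge3^{-\alpha}\Lambda(f)\,\Gamma^\alpha. \tag{4.1}$$

*If $\alpha<2$ and $\delta^{2-\alpha}\le3^{-\alpha}/4$, this function violates (3.2).*

**Proof.** We arrange that the trial points approach the minimizer alternately from the two sides. Let $\theta=1$ for the Wiener model and $\theta=1/2$ for the smooth model. Starting from $\ell_{-1}=\ell_0=1$ and $z_{-1}=0$, define for $j\ge0$

$$b_j=1+\frac{\ell_{j-1}^\alpha-\ell_j^\alpha}{\epsilon},\qquad\ell_{j+1}=\frac{\ell_j}{1+b_j^\theta},\qquad z_j=z_{j-1}+(-1)^j\ell_j.$$

By induction, $b_j\ge1$ and $0<\ell_{j+1}\le\ell_j/2$. Consequently $b_j\to1$ and $\ell_{j+1}/\ell_j\to1/2$. Let $K_j$ be the interval with endpoints $z_{j-1}$ and $z_j$. Then $K_0=[0,1]$, $|K_j|=\ell_j$, and the $K_j$ decrease to a point $x^*$ interior to all of them. By dominated convergence,

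$$\frac{|z_j-x^*|}{\ell_j}=\sum_{i\ge1}(-1)^{i-1}\frac{\ell_{j+i}}{\ell_j}\to\frac12-\frac14+\cdots=\frac13.$$

Put $\varphi(x^*)=0$ and $\varphi(z_j)=\ell_j$ for $j\ge-1$, and let $\varphi$ be linear between $z_{j-2}$ and $z_j$ for $j\ge1$. This function is continuous on $[0,1]$ and positive except at $x^*$. On each linear piece the ratio $\varphi(x)/|x-x^*|$ lies between its endpoint values, so it tends to $3$ as $x\to x^*$.

Choose $N\ge0$ with $\ell_N<\delta$, let $d(x)$ be the distance from $x$ to $K_N\cup\{z_{-1},\dots,z_N\}$, and set

$$f(x)=\varphi(x)^\alpha+t\,d(x),\qquad t>0.$$

Then $x^*$ is the unique minimizer, $M=0$, and $f(z_j)=\ell_j^\alpha$ for all $j$. Condition (2.2) holds with $\Lambda(f)=3^\alpha$. As $t\to\infty$, the function $g^{-\beta}\le1$ tends to zero almost everywhere outside $K_N$. We can therefore fix $t$ so that $\Gamma<\delta$.

Suppose that $K_j$ is a subinterval of stage $n$, as $K_0$ is of stage $1$. It has no trial point in its interior, and off its interior $f\ge\ell_j^\alpha=f(z_j)$. Hence $\Delta_n=\ell_j^\alpha$, and the heights of $z_j$ and $z_{j-1}$ are $1$ and $b_j$. By Theorem 3.1, $K_j$ is divided at some stage $n_j$. The part adjoining $z_j$ then has length $\ell_j/(1+b_j^\theta)=\ell_{j+1}$, so it is $K_{j+1}$. By induction, all the $K_j$ occur and are divided in turn.

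At stage $n_j$, the first inequality of (3.3) gives for every subinterval $K$

$$|K|\min_Kg^{-\beta}\le s(K)\le s(K_j)\le\ell_j.$$

Summing over the $n_j$ subintervals shows that $n_j\ell_j$ is at least a lower Riemann sum for (2.1). The mesh tends to zero by Theorem 3.1, so $\liminf_j n_j\ell_j\ge\Gamma$. Since $n_j^\alpha\Delta_{n_j}=(n_j\ell_j)^\alpha$ and $\Lambda(f)=3^\alpha$, this proves (4.1). Finally, $\Gamma^{2-\alpha}<3^{-\alpha}/4$ implies $3^{-\alpha}\Gamma^\alpha>4\Gamma^2$. ■

## 5. Conclusions

For fixed $\epsilon$ and a continuous objective function, the convergence of both P-algorithms follows from the single inequality (3.4). Under the local condition (2.2), the same inequality gives the rate $n^{-\alpha}$ with constant at most $\Lambda(f)\Gamma_\beta(\epsilon)^\alpha$. This contains the bound of CZ for $\alpha\ge2$ and corrects it for $\alpha<2$. For searches started from $\{0,1\}$, the dependence on the two characteristics is best possible up to the factor $3^\alpha$.
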